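# A SHORT PROOF OF STRONG CONSISTENCY FOR A SIEVE ESTIMATOR OF THE COVARIANCE OF A GAUSSIAN PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A zero-mean Gaussian process with an arbitrary index set is observed in $n$ independent replicates, and its covariance is estimated by Beder's sieve of dimension $m$. As in Beder's work, the true covariance is assumed to differ from a known one by a diagonal expansion in a fixed orthonormal system, with square-summable coefficients. Beder proved strong $l^2$-consistency when $m\to\infty$ and $m=o(n^\sigma)$ for some $\sigma<1$. It is shown that this theorem follows from a single variance bound. With a fourth moment in place of the variance, the same argument shows that the squared error tends almost surely to $2\beta$ whenever $m\to\infty$ and $m/n\to\beta<\infty$. Among sequences $m\to\infty$, strong consistency therefore holds exactly when $m=o(n)$.

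*AMS subject classifications.* Primary 62M09; secondary 60F15, 60G15.

*Key words and phrases.* Consistency, Gaussian process, sieve, strong law of large numbers.

## 1. Introduction

When a likelihood cannot be maximized over an infinite-dimensional parameter space, the method of sieves maximizes it over a subset that grows with the sample [Grenander (1981) and Geman and Hwang (1982)]. Beder (1988) applied the method to the covariance of a Gaussian process. His estimator fits the first $m$ coefficients of a series expansion from $n$ replicates. His main result (Theorem 5.1 and Corollary 5.1 there) is that it is strongly consistent if $m\to\infty$ and $m=o(n^\sigma)$ for some $\sigma\in(0,1)$.

The random part of the squared error is a sum $W$ of $m$ independent nonnegative terms. Beder bounds the uncentered moment $EW^r$ and lets $r$ grow with $n$. This calls for a bound on all even central moments of the chi-square distribution, a multinomial expansion, Stirling's formula and an appendix on admissible sequences $r_n$. His Remark 5.1 reports that a different method, in Antoniadis and Beder (1989), reaches $\sigma=1$, so consistency for $m=o(n)$ should be credited to them. We have not seen their proof, and our direct comparison is with Beder (1988).

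We will center $W$ before taking moments. Its mean is of order $m/n$, while its variance is $O(m/n^2)$, which is already summable in $n$ throughout Beder's range. This proves his theorem. Its fourth central moment is $O(m^2/n^4)$, which takes care of $\sigma=1$ and identifies the limit of the error. No exponential bound, truncation or subsequence is needed.

The estimator and its chi-square representation, rederived in Section 2, are Beder's. The devices of Section 3 are classical. The fourth-moment argument is Cantelli's (1917) proof of the strong law [see Billingsley (1995), Theorem 6.1], and the moment recursion is the usual integration by parts for a Pearson density [see Diaconis and Zabell (1991)]. Our contribution is the observation that they suffice.

**NOTATION AND DEFINITIONS.** Let $\{X_t,\ t\in T\}$ be a family of real random variables on $(\Omega,\mathscr A)$, where $T$ is any set. Under a reference measure $P$ the process is Gaussian, with mean zero and covariance $R_P$. Let $H$ be the closed span of the $X_t$ in $L^2(P)$, with inner product $(\ ,\ )$. The Loève map, $\Lambda Y(t)=(X_t,Y)$, is an isometry of $H$ onto the reproducing kernel Hilbert space $\mathscr H$ of $R_P$. We write $f\otimes g$ for the function $(s,t)\mapsto f(s)g(t)$, and $l_c^2$ for the set of $\mathbf a\in l^2$ with $\inf_k a_k>-1$.

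## 2. The sieve estimator

Fix an orthonormal sequence $\{g_k,\ k\ge1\}$ in $\mathscr H$, and put $U_k=\Lambda^{-1}g_k$. The assumptions, in force throughout, are those of Beder (1988):

(B) the true measure $Q$ is equivalent to $P$, and under $Q$ the process is Gaussian with mean zero;

(C) for some $\mathbf a\in l_c^2$, the true covariance is

$$R_Q=R_P+\sum_{k=1}^\infty a_k\,g_k\otimes g_k. \tag{2.1}$$

Under $Q$ the $U_k$ are independent and normal, with mean $0$ and variance $1+a_k$. To see this, note that by (2.1) every finite linear combination $Y$ of the $X_t$ is centered normal under $Q$, with

$$E_QY^2=(Y,Y)+\sum_k a_k(Y,U_k)^2. \tag{2.2}$$

The right side is a bounded quadratic form on $H$. A sequence of such combinations converging in $H$ therefore converges in $L^2(Q)$, and the two limits agree because $Q\ll P$. So every $Y\in H$ is centered normal under $Q$ and satisfies (2.2). In particular, a finite sum $\sum c_kU_k$ has variance $\sum(1+a_k)c_k^2$, which gives the assertion.

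Now take a sequence of independent replicates of the process under $Q$. Expectations and almost sure statements will refer to this sequence. Let $U_{ki}$ be the value of $U_k$ on the $i$th replicate, and let $S_k^2=n^{-1}\sum_{i=1}^nU_{ki}^2$. The *sieve estimator* of $\mathbf a$ is

$$\hat{\mathbf a}_{mn}=(S_1^2-1,\dots,S_m^2-1,0,0,\dots),$$

and $\hat R$ is obtained by substituting it for $\mathbf a$ in (2.1).

For each $n$ the variables $Z_k=nS_k^2/(1+a_k)$ are i.i.d. $\chi^2(n)$, and $\hat a_k-a_k=(1+a_k)(Z_k-n)/n$ for $k\le m$. Hence

$$\|\hat{\mathbf a}_{mn}-\mathbf a\|^2=W_{mn}+\sum_{k>m}a_k^2,\qquad W_{mn}=\frac1{n^2}\sum_{k=1}^m d_k(Z_k-n)^2, \tag{2.3}$$

where $d_k=(1+a_k)^2$. Since $\mathbf a\in l^2$, we have $d_k\to1$ and $D=\sup_kd_k<\infty$, and the tail sum in (2.3) tends to $0$ as $m\to\infty$. It remains to study $W_{mn}$.

## 3. Consistency in $l^2$

Let $m=m_n$ be a sequence of positive integers, nonrandom unless otherwise stated. We need three central moments of the chi-square distribution.

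**LEMMA 3.1.** *If $Z$ is $\chi^2(n)$ and $\mu_r=E(Z-n)^r$, then $\mu_2=2n$, $\mu_4=12n^2+48n\le60n^2$ and $\mu_8=O(n^4)$.*

PROOF. The density $f(z)\propto z^{n/2-1}e^{-z/2}$ satisfies $(2zf)'=(n-z)f$. Integration by parts gives, for $r\ge1$,

$$\mu_{r+1}=2rE\big[Z(Z-n)^{r-1}\big]=2r(\mu_r+n\mu_{r-1}).$$

From $\mu_0=1$ and $\mu_1=0$ we get $\mu_2=2n$, $\mu_3=8n$ and $\mu_4=12n^2+48n$, and by induction $\mu_r=O(n^{r/2})$ for each $r$. □

Beder's theorem uses only $\mu_2$ and $\mu_4$.

**THEOREM 3.1.** *Assume* (B) *and* (C). *If $m\to\infty$ and $m=O(n^\sigma)$ for some $\sigma\in(0,1)$, then $W_{mn}\to0$ and $\|\hat{\mathbf a}_{mn}-\mathbf a\|\to0$ a.s.*

PROOF. The terms of $W_{mn}$ are independent, so

$$EW_{mn}\le\frac{2Dm}{n}\to0,\qquad \operatorname{Var}W_{mn}\le\frac{mD^2\mu_4}{n^4}\le\frac{60D^2m}{n^2}=O(n^{\sigma-2}).$$

Thus $\sum_n(W_{mn}-EW_{mn})^2$ has finite expectation. It is therefore finite a.s., and its terms tend to $0$. Hence $W_{mn}\to0$ a.s., and (2.3) finishes the proof. □

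When $m$ is of order $n$, the variances just fail to be summable. We then use the fourth power instead of the square. The resulting theorem contains Theorem 3.1, and its proof does not depend on it.

**THEOREM 3.2.** *Assume* (B) *and* (C). *If $m\to\infty$ and $m/n\to\beta\in[0,\infty)$, then $W_{mn}\to2\beta$ and $\|\hat{\mathbf a}_{mn}-\mathbf a\|^2\to2\beta$ a.s.*

PROOF. Write $W_{mn}-EW_{mn}=\sum_{k=1}^mV_k$, where the variables $V_k=d_k[(Z_k-n)^2-2n]/n^2$ are independent and centered. Since $(x-y)^4\le x^4+y^4$ for $x,y\ge0$,

$$EV_k^4\le D^4(\mu_8+16n^4)/n^8\le K/n^4,$$

with $K$ independent of $k$ and $n$. Expanding the fourth power and using $(EV_k^2)^2\le EV_k^4$, we get

$$E(W_{mn}-EW_{mn})^4=\sum_kEV_k^4+3\sum_{k\ne l}EV_k^2\,EV_l^2\le\frac{3Km^2}{n^4}=O(n^{-2}).$$

Thus $\sum_n(W_{mn}-EW_{mn})^4$ has finite expectation, and $W_{mn}-EW_{mn}\to0$ a.s. Finally, since $d_k\to1$,

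$$EW_{mn}=\frac{2m}{n}\cdot\frac1m\sum_{k=1}^md_k\to2\beta,$$

and (2.3) finishes the proof. □

**REMARK 3.1.** Suppose that $m\to\infty$ and $m/n^\sigma\to\beta<\infty$, with $\sigma\in(0,1)$. Theorem 5.1 and Corollaries 5.1 and 5.2 of Beder (1988) give almost sure eventual bounds on $W_{mn}$ with threshold $16\beta/e^2$, almost sure boundedness of the error, and strong consistency when $\beta=0$. Theorem 3.1 implies all of these, since it gives the limit $0$ for every $\beta$. In particular, the failure of consistency mentioned just before his Corollary 5.2 does not occur for $\sigma<1$. It does occur for $\sigma=1$ and $\beta>0$, where Theorem 3.2 upgrades the convergence in probability of his Lemma 5.1 to almost sure convergence.

Because $W_{mn}$ increases with $m$, we also get a converse, and the sieve size may be chosen from the data.

**COROLLARY 3.1.** *Assume* (B) *and* (C). *With probability one, the following holds simultaneously for all sequences $m\to\infty$: $\|\hat{\mathbf a}_{mn}-\mathbf a\|\to0$ if and only if $m=o(n)$.*

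PROOF. By Theorem 3.2, with probability one $W_{\lceil bn\rceil,n}\to2b$ for every rational $b>0$. Fix such an outcome. If $m=o(n)$, then $\limsup W_{mn}\le2b$ for every such $b$. Otherwise there is such a $b$ with $m\ge\lceil bn\rceil$ infinitely often, and then $\limsup W_{mn}\ge2b$. Now apply (2.3). □

## 4. Interpreting the metric

These results transfer directly to $\hat R$. The functions $g_k\otimes g_k$ are orthonormal in the Hilbert tensor product $\mathscr H\otimes\mathscr H$, so in the norm of that space

$$\|\hat R-R_Q\|=\|\hat{\mathbf a}_{mn}-\mathbf a\|.$$

This is the identity in Theorem 6.1 of Beder (1988). Moreover, Bessel's inequality gives $\sum_kg_k(t)^2=\sum_k(X_t,U_k)^2\le R_P(t,t)$. By the Cauchy–Schwarz inequality, then,

$$|\hat R(s,t)-R_Q(s,t)|\le\|\hat{\mathbf a}_{mn}-\mathbf a\|\,\big[R_P(s,s)R_P(t,t)\big]^{1/2}.$$

If $m\to\infty$ and $m=o(n)$, it follows that almost surely $\hat R\to R_Q$ in norm, and uniformly on $T_0\times T_0$ for every $T_0\subset T$ on which $R_P(t,t)$ is bounded.

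**REMARK 4.1.** The same use of Bessel's inequality recovers the pointwise result in Corollary 4.1 of Beder (1988). The bias of $\hat R(s,t)$ is $-\sum_{k>m}a_kg_k(s)g_k(t)$, the tail of a convergent series, and

$$\operatorname{Var}\hat R(s,t)=\frac2n\sum_{k=1}^md_k\,g_k(s)^2g_k(t)^2\le\frac{2D}{n}R_P(s,s)R_P(t,t).$$

So $\hat R(s,t)$ is asymptotically unbiased and mean-square consistent as $m,n\to\infty$. The restriction $m=O(n)$ imposed there is not needed.

## 5. Conclusion

Strong consistency of the sieve estimator comes down to the fact that its squared error fluctuates very little about its mean. A variance bound expresses this well enough for $m=O(n^\sigma)$, $\sigma<1$, and a fourth moment reaches the exact boundary $m=o(n)$. The statistical setting is unchanged: we still need independent replicates, and assumption (C) still requires the system $\{g_k\}$ to be known in advance.
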